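\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newenvironment{Proof}{\noindent{\bf Proof.}}{\hfill$\Box$\medskip}
\newcommand{\p}[1]{\smallskip\noindent{\bf #1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eff}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Alg}{$A_{\it peer}$}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{Technical Report: Relative-Error Estimation of Worker Reliability\\ without Test Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Internet supercomputing depends on workers that may return wrong results, so their error rates have to be measured. Davtyan, Konwar, and Shvartsman obtain relative-error $(\eps,\delta)$-approximations from a stopping rule driven by \emph{test tasks}, whose results are known beforehand. Measuring an error rate $q$ in this way takes $\Theta(\log(1/\delta)/(\eps^2q))$ tests, and some trusted party must supply their results. Here we determine the cost of the measurement when no result is known and the reliabilities of the other workers are unknown too. We assume binary results, independent errors, and one answer per worker and task. For every number of workers, all reliabilities, and $q\le 1/4$, we prove that $\Omega(\log(1/\delta)/(\eps^2q\,\Eff))$ tasks are necessary, where $\Eff\in[0,1]$ is an explicit function of the reliabilities. We give a decentralized, crash-tolerant stopping rule that meets this bound up to an absolute constant and an additive start-up term, provided $1/\delta$ is at least the number of workers $n$ and at least $\ln(1/(\eps^2q\,\Eff))$. The start-up term is absorbed if $n\ln n\le 1/(\eps^2q)$, or if the informative workers are bounded away from guessing. Some such term is necessary in general. A consequence is a fourth-root law. For every $\beta>1/4$ and small $q$, there are workers whose best joint verdict is wrong with probability at least $q^{\beta}$ and who nevertheless measure the error rate $q$ as efficiently as test tasks do, up to a constant. For $\beta<1/4$ this is impossible.
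\end{abstract}

\section{Introduction}

A network supercomputer spreads a large collection of tasks over workers that it does not control. Some workers crash, and some return wrong results. Decentralized algorithms can cope with both kinds of failure without a master, but they need information about how reliable the workers are~\cite{DKRS,DKS}.

Davtyan, Konwar, and Shvartsman~\cite{DKS} proposed that the workers measure their reliabilities themselves. They ask for small \emph{relative} error, and they use the stopping rule of Dagum, Karp, Luby, and Ross~\cite{DKLR}, which needs no prior bound on the quantity being measured and draws an optimal number of samples up to a constant. The samples come from test tasks: every processor starts with tasks whose correct results it knows.

This leaves a trusted component in the system. To measure an error rate of $10^{-8}$, someone must first solve more than $10^8$ tasks with an error rate well below $10^{-8}$. If the worker being measured is the best one available, it is unclear who could do so. One can compare the worker with the verdict of its peers, but the rate of disagreement reflects the worker's errors only when the peers are jointly much more accurate than the worker. We therefore ask what replaces the optimal stopping rule when there are no test tasks, and when unreliable peers are as useful as the truth.

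\p{Contributions.}
Consider a worker with error rate $q\le1/4$. Suppose that peer $j$ is correct with probability $p_j$, and put $\theta_j=2p_j-1$. Tasks have binary results, errors are independent, and each worker gives one answer per task. Let $\ell$ be the log-likelihood ratio that the peers' answers to one task give in favor of its true result. Define
\[
\Phi=\E\,\frac{qe^{\ell}}{1+qe^{\ell}},\qquad S=\sum_j\theta_j^2,\qquad R=S-\max_j\theta_j^2,\qquad
\Eff=\Phi\,\min\{1,S\}\min\{1,R\}.
\]
Informally, $\Phi$ is the chance that an observer who knows all reliabilities catches an error of the worker. Our results show that
\begin{equation}\label{eq:main}
N^*=\frac{\ln(1/\delta)}{\eps^2\,q\,\Eff}
\end{equation}
governs the number of tasks needed. With test tasks the corresponding number is $\ln(1/\delta)/(\eps^2q)$, so one ordinary task is worth $\Eff$ test tasks.

\p{1.} We give a decentralized algorithm \Alg{} that uses no test tasks, is told nothing about the reliabilities, and tolerates oblivious crashes. For $\delta\le\min\{1/n,\,1/\ln(1/(\eps^2q\Eff))\}$ it stops after $O(N^*)$ tasks plus a start-up term, with $\Eff$ computed from the surviving peers (Theorem~\ref{thm:upper}). Its local computation is polynomial.

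\p{2.} Every correct estimator needs $\Omega(N^*)$ tasks in expectation, on \emph{every} instance with $q\le1/4$ (Theorem~\ref{thm:lower}). For $\delta$ as above, the two bounds match up to an absolute constant when $n\ln n\le1/(\eps^2q)$. They match for every $n$, up to a constant depending on $\gamma$, when all nonzero $|\theta_j|$ are at least $\gamma$ (Theorem~\ref{thm:match}). Outside these ranges a start-up term can be necessary (Observation~\ref{obs:start}).

\p{3.} For identical peers we find the sharp number of peers at which they become as good as test tasks. At this threshold, the joint verdict of weak peers is wrong with probability close to $q^{1/4}$ on the logarithmic scale. No set of peers, identical or not, achieves an exponent below $1/4$ (Theorem~\ref{thm:fourth}).

\smallskip
For example, two peers with error rates $a,b\le1/4$ give $N^*=\Theta(\eps^{-2}\ln(1/\delta)(1/q+ab/q^2))$. Thus two peers with error rate $\sqrt q$ already replace the truth.

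\p{Prior/Related Work.}
Estimating error rates without known results goes back to Dawid and Skene~\cite{DS} and Hui and Walter~\cite{HW}. Our error model is the one-coin Dawid--Skene model. Joglekar et al.~\cite{JGP} derive confidence intervals from the agreement rates of three workers, and Zhang et al.~\cite{ZCZJ} analyze a spectral method followed by EM.

The closest result is that of Bonald and Combes~\cite{BC}. Their triangular estimator finds each $|\theta_j|$ to \emph{additive} error $\eps'$ from $O(\gamma^{-4}\eps'^{-2}\log(n/\delta))$ tasks when three workers have $|\theta_j|\ge\gamma$, and they prove a corresponding minimax lower bound. For relative error one must take $\eps'=\eps q$, and their bound grows as $1/q^2$. Formula~\eqref{eq:main} gives the dependence on $q$ instance by instance. For peers of fixed quality it falls to $1/q$ once there are of order $\log(1/q)$ of them.

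Lee and Valiant~\cite{LV} estimate the fraction of positively biased coins in a population with an optimal number of flips. In our terms, they may check each answer arbitrarily often, using checks with a known minimum advantage. We have a finite set of unequal peers of unknown quality. Cai, Jin, and Low~\cite{CJL} estimate a small mixing weight in a normal mixture whose main component is known. Our threshold is analogous to the boundaries studied for such sparse mixtures, but both of our components are unknown. The different problem of recovering the results of the tasks is treated in~\cite{KOS,GLZ}.

We borrow two ideas. The first is that the covariance of two conditionally independent statistics factors, as used in~\cite{PSNK,JNK}. The second is stopping by empirical Bernstein intervals~\cite{MSA}. What we add is a choice of statistics that makes the covariance method optimal. They are one-sided, nonlinear scores, computed from deliberately pessimistic estimates of the peers.

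\p{Document structure.}
Section~\ref{model} defines the model, and Section~\ref{algorithm} gives the algorithm. Section~\ref{estimation} develops the estimator. Section~\ref{analysis} proves the upper and lower bounds and the fourth-root law. Section~\ref{conclusion} lists what remains open.

\section{Model of Computation and Definitions}\label{model}

\p{System model.}
There are $n\ge3$ synchronous processors, also called workers, joined by reliable links in a complete network. In one step a processor performs a task or exchanges messages. Local computation is not charged.

\p{Tasks.}
The processors share an unbounded list of tasks. The results lie in $\{-1,1\}$ and are unknown to everyone. Processor $j$ answers a task correctly with probability $p_j\in(0,1)$, independently over processors and tasks. A processor has one answer per task, so asking again yields nothing new. Our algorithm never asks twice. The lower bounds need this restriction, since a worker with independent retries could serve as its own peer.

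\p{Models of adversity.}
Before the execution, an adversary fixes the results, the probabilities $p_j$, and a crash schedule. The schedule also says which messages of a crashing processor are delivered. Apart from wrong answers and crashes, processors follow the protocol. A \emph{survivor} is a processor that never crashes.

\p{The estimation problem.}
Let $\theta_j=2p_j-1$ be the \emph{bias} of $j$, and let $q_j=\min\{p_j,1-p_j\}$ be its \emph{error rate}. Negating all results and all biases does not change the distribution of the answers. Hence $q_j$ is what can be learned without outside information. An approximation of $q_j$ with relative error $\eps$ also gives one of $1-q_j$.

We fix a \emph{target} processor $i$, write $q=q_i$ and $\tau=1-2q$, and call the other processors its \emph{peers}. By the symmetry just noted, the analysis may assume $\theta_i=\tau\ge0$. Throughout, $0<\eps,\delta\le1/4$. An estimator is \emph{valid} if, for all results and all reliabilities, the probability that it outputs a value outside $[(1-\eps)q,(1+\eps)q]$ is at most $\delta$.

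\p{Measures of efficiency.}
Our main measure, as in~\cite{DKLR}, is the number of samples: $N$ is the number of distinct tasks used before the estimate is output. In our algorithm all processors perform the same task in a step, so the time is $O(N)$ and the work is $O(nN)$. We do not optimize messages. The letters $c,C$ denote positive absolute constants that may change from line to line.

\begin{definition}\label{def:eff}
Let $J$ be a set of peers. For $j\in J$ let $w_j=\ln((1-q_j)/q_j)$, and let $\xi_j\in\{-1,1\}$ be independent with $\E\xi_j=|\theta_j|$. Put $\ell_J=\sum_{j\in J}w_j\xi_j$ and, for $r>0$,
\[
\Phi_J(r)=\E\,\frac{re^{\ell_J}}{1+re^{\ell_J}},\qquad S_J=\sum_{j\in J}\theta_j^2,\qquad R_J=S_J-\max_{j\in J}\theta_j^2 .
\]
The \emph{efficiency} of $J$ is $\Eff_J=\Phi_J(q)\min\{1,S_J\}\min\{1,R_J\}$. We omit $J$ when it is the set of all peers. A hat marks the same quantities computed from estimated biases $\hat\theta_j$.
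\end{definition}

\section{Algorithm Description}\label{algorithm}

Algorithm \Alg{} runs in epochs of doubling length (Figure~\ref{fig:alg}). Each processor is the target of one copy of the estimator and a peer in all other copies.

\p{Inputs and output.}
A processor receives only $n$, $\eps$, and $\delta$. When it halts, it holds an estimate of $q_j$ for every survivor $j$.

\p{Local knowledge.}
For each task of the current epoch, processor $i$ forms the \emph{agreement vector} $A$. Its entry $A_j$ is $1$ if $i$ and $j$ gave the same answer, and $-1$ otherwise. Epoch $h\ge1$ uses the parameters
\[
m=2^h,\qquad \Gamma=\ln\frac{32n^2(h+1)^4}{\delta},\qquad u=\sqrt{\Gamma/m}.
\]
Given $m$ observations of a variable $Z\in[-1,1]$, a bar denotes an average over the observations. We write $I(Z)$ for the closed interval with center $\overline Z$ and radius $2u\,(\overline{Z^2})^{1/2}+3u^2$. For a group $G$ of peers and $r\in(0,1]$, the \emph{score} of an agreement vector $a$ is
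\begin{equation}\label{eq:score}
f_{G,r}(a)=\frac{r\,(\Lambda_G(a)-1)_+}{1+r\Lambda_G(a)}\in[0,1],
\qquad\text{where}\quad
\Lambda_G(a)=\prod_{j\in G}\frac{1-\hat\theta_ja_j}{1+\hat\theta_ja_j}.
\end{equation}
The score is large when the group gives strong evidence that the target erred.

\begin{figure}[ht]
\hrule\smallskip
{\small
\noindent{\bf procedure} for processor $i$: {\bf for} $h=1,2,\dots$ {\bf do}
\begin{description}\itemsep0pt
\item[\sc work stage.] Perform the next $3m$ tasks.
\item[\sc share stage.] Send the answers to everyone. Let $H$ be the set of peers whose answers arrive. If $i$ has no estimate yet, call Estimation().
\item[\sc status stage.] Send the estimate of $q_i$ to everyone, or $\bot$ if there is none. Record the estimates received. If $i$ has an estimate and received no $\bot$, {\bf halt}.
\end{description}
\noindent{\bf subroutine} Estimation()
\begin{enumerate}\itemsep0pt
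\item For $j\in H$ let $d_j$ be the fraction of the first $m$ tasks with $A_j=-1$. Set
\[
\hat q_j=\min\Big\{\tfrac12,\ \big(\sqrt{\min\{d_j,1-d_j\}}+u\big)^2\Big\},\qquad
\hat\theta_j=\mathrm{sign}(1-2d_j)\,(1-2\hat q_j).
\]
\item Rank $H$ by decreasing $|\hat\theta_j|$. Add the peers of ranks $2,4,6,\dots$ to $G_2$ until $\hat S_{G_2}\ge1/2$ or the even ranks run out. Let $G_1=H\setminus G_2$.
\item Arrange the other $2m$ agreement vectors in $m$ pairs $(A,A')$. For all $r_1,r_2\in\{1,2^{-1},\dots,2^{-h}\}$, with $f_1=f_{G_1,r_1}$ and $f_2=f_{G_2,r_2}$, compute $I(U)$ and $I(V)$ for
\[
U=\tfrac12\big(f_1(A)-f_1(A')\big)\big(f_2(A)-f_2(A')\big),\qquad
V=\big(f_1(-A)-f_1(A)\big)\big(f_2(-A)-f_2(A)\big).
\]
\item Let $X$ be the set of all $x\in[0,1/2]$ such that
\begin{enumerate}\itemsep0pt
\item for every $r_1,r_2$, some $v\in I(V)$ has $x(1-x)v\in I(U)$; and
\item for all distinct $j,j'\in H$, some $z_1\in I(A_j)$, $z_2\in I(A_{j'})$, $z_3\in I(A_jA_{j'})$ have $(1-2x)^2z_3=z_1z_2$.
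\end{enumerate}
\item If $X\neq\emptyset$ and $\max X\le(1+\eps)\min X$, adopt $\min X$ as the estimate.
\end{enumerate}
}
\hrule
\caption{Algorithm \Alg{} at processor $i$.}\label{fig:alg}
\end{figure}

\p{Control flow.}
Line~1 grades the peers against the target and understates their quality. Line~2 forms two groups. The two scores in line~3 are correlated only because both react to errors of the target, and condition~4(a) reads $q$ from this correlation. Condition~4(b) is the known triangular method~\cite{JGP,BC}. We use it only for targets with $q>1/4$. Each condition restricts $x$ to at most two intervals, so $X$ is computable in polynomial time.

No processor halts while a live processor lacks an estimate. Therefore, whenever Estimation() is called, the set $H$ is determined by the crash schedule and contains every surviving peer.

\section{Estimation of Processor Reliability}\label{estimation}

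Let $P_+$ and $P_-$ be the product distributions on sign vectors with mean vectors $(\theta_j)$ and $(-\theta_j)$, and let $\E_+,\E_-$ be the corresponding expectations. The agreement vector has law $P_+$ when the target is right and $P_-$ when it is wrong. Thus, whatever the results are, the agreement vectors are independent with law
\[
M=(1-q)P_++qP_- .
\]
Note that $P_-(a)=P_+(-a)$, and that under $P_-$ the variable $\ln(P_-/P_+)$ is distributed as $\ell$. In particular,
\begin{equation}\label{eq:phi}
\Phi(r)=\sum_a\frac{rP_-(a)^2}{P_+(a)+rP_-(a)} .
\end{equation}
The same holds for any subset $J$ of the peers. Direct calculation gives
\begin{equation}\label{eq:mgf}
\chi_J:=\E e^{\ell_J}=\prod_{j\in J}\Big(1+\frac{4\theta_j^2}{1-\theta_j^2}\Big),
\qquad
\E e^{-\ell_J/2}=\prod_{j\in J}\sqrt{1-\theta_j^2}\le e^{-S_J/2}.
\end{equation}

\begin{lemma}\label{lem:phi}
\begin{enumerate}\itemsep0pt
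\item[(i)] $\Phi_J(r)$ is nondecreasing in $r$ and in $J$, and $\Phi_J(r)\ge r/(1+r)$. Also $\Eff_J$ is nondecreasing in $J$.
\item[(ii)] For disjoint $J,J'$ we have $\Phi_{J\cup J'}(r)=\E\,\Phi_J(re^{\ell_{J'}})\le\Phi_J(r\chi_{J'})$.
\item[(iii)] For a single peer, $\chi_{\{j\}}\le1/q_j$ and $\frac{r}{4(q_j+r)}\le\Phi_{\{j\}}(r)\le\frac{r}{q_j+r}$.
\item[(iv)] $\Pr[\ell_J\ge0]\ge1/2$.
\item[(v)] If $q\le1/4$ and $S_J\ge2\ln(1/q)$, then $\Phi_J(q)\ge1/4$.
\end{enumerate}
\end{lemma}

\begin{Proof}
(i) By~\eqref{eq:phi}, $\Phi_J(r)=\E_+\varphi(P_-/P_+)$ for the convex function $\varphi(y)=ry^2/(1+ry)$. Under $P_+$, adding a peer multiplies the likelihood ratio by an independent factor of mean one. Jensen's inequality gives monotonicity in $J$, and $\Phi_\emptyset(r)=r/(1+r)$. The other monotonicity claims are immediate.

(ii) Condition on $\ell_{J'}$, and use the concavity of $\Phi_J$ in $r$.

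(iii) We have $\chi_{\{j\}}=(1-q_j)^2/q_j+q_j^2/(1-q_j)\le1/q_j$. The upper bound follows from (ii) with $J=\emptyset$. For the lower bound keep only the outcome $\xi_j=1$.

(iv) By symmetry, $P_-[P_-<P_+]=P_+[P_->P_+]\le P_-[P_->P_+]$.

(v) By~\eqref{eq:mgf} and Markov's inequality, $\Pr[qe^{\ell_J}<1]\le q^{-1/2}e^{-S_J/2}\le\sqrt q\le1/2$.
\end{Proof}

For a score $f$, define its \emph{gap} as $\E_-f-\E_+f$. The next identity holds however bad the estimates $\hat\theta_j$ are.

\begin{lemma}\label{lem:id}
Let $f_1,f_2$ depend on disjoint groups of peers and have gaps $\Delta_1,\Delta_2$. Then $\E U=q(1-q)\Delta_1\Delta_2$ and $\E V=\Delta_1\Delta_2$.
\end{lemma}

\begin{Proof}
Let $Y=1$ if the target is right and $Y=-1$ otherwise. Given $Y$, the two groups are independent. Hence $\E U=\mathrm{Cov}(f_1(A),f_2(A))$ equals the covariance of the conditional means, which is $q(1-q)\Delta_1\Delta_2$. Also $\E[f_s(-A)-f_s(A)\mid Y]=Y\Delta_s$ for $s=1,2$, so $\E[V\mid Y]=\Delta_1\Delta_2$.
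\end{Proof}

Call the estimates \emph{pessimistic} if every $\hat\theta_j$ lies between $0$ and $\theta_j$. For pessimistic estimates, the second moments of a score are controlled by its gap.

\begin{lemma}\label{lem:score}
Suppose the estimates are pessimistic and $0<r\le1$. Let $f=f_{G,r}$ have gap $\Delta$. Then
\[
\Delta\ge\tfrac13\min\{1,\hat S_G\}\,\hat\Phi_G(r),\qquad \E_+f^2\le r\Delta,\qquad \E_-f^2\le4\Delta .
\]
\end{lemma}

\begin{Proof}
Let $\hat P_\pm$ be the product laws on $G$ with means $\pm\hat\theta_j$, so that $\Lambda=\Lambda_G=\hat P_-/\hat P_+$. The score is nondecreasing in $\Lambda$, and $\Lambda$ is nonincreasing in each $\mathrm{sign}(\hat\theta_j)a_j$. Hence the laws of $f$ under $P_+,\hat P_+,\hat P_-,P_-$ are stochastically increasing in this order. It follows that
\[
\Delta\ \ge\ \hat\Delta:=\hat\E_-f-\hat\E_+f=\hat\E_+[(\Lambda-1)f]=\hat\E_-\Big[(1-1/\Lambda)_+^2\,\frac{r\Lambda}{1+r\Lambda}\Big].
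\]
Both factors in the last expectation are nondecreasing in $\Lambda$, so they are positively correlated. The second has mean $\hat\Phi_G(r)$. The first has mean
\[
\sum_{\hat P_->\hat P_+}\frac{(\hat P_--\hat P_+)^2}{\hat P_-}
\ \ge\sum_{\hat P_->\hat P_+}\Big(\sqrt{\hat P_-}-\sqrt{\hat P_+}\Big)^2
=1-\sum_a\sqrt{\hat P_-\hat P_+}\ \ge\ 1-e^{-\hat S_G/2},
\]
by symmetry and~\eqref{eq:mgf}. This is at least $\frac13\min\{1,\hat S_G\}$, which proves the first claim.

Since $f\le r(\Lambda-1)_+$, we get $\E_+f^2\le\hat\E_+f^2\le r\hat\Delta\le r\Delta$. Finally, couple the scores under $P_+$ and $P_-$ as $0\le f_+\le f_-\le1$. Then $f_-^2\le2f_+^2+2(f_--f_+)$, so $\E_-f^2\le2r\Delta+2\Delta\le4\Delta$.
\end{Proof}

The scores of the two groups are multiplied, whereas an observer who knew the biases would pool all the evidence. The split in line~2 loses only a constant factor in $\Phi$, because $G_2$ is either one peer or a group of bounded strength.

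\begin{lemma}\label{lem:split}
Let $|H|\ge2$. There are $r_1,r_2\in[q,1]$ with $r_1r_2=q$ such that
\[
\prod_{s=1,2}\min\{1,\hat S_{G_s}\}\,\hat\Phi_{G_s}(r_s)\ \ge\ c\,\hat\Eff_H .
\]
\end{lemma}

\begin{Proof}
We drop the hats. The group $G_1$ contains all odd ranks, so $S_{G_1}\ge S_H/2$. The even ranks carry at least half of $R_H$, so $S_{G_2}\ge\frac12\min\{1,R_H\}$.

Put $\chi=\chi_{G_2}$, $r_1=\min\{1,q\chi\}$ and $r_2=\max\{q,1/\chi\}$. Lemma~\ref{lem:phi}(ii) gives $\Phi_H(q)\le\Phi_{G_1}(q\chi)\le2\Phi_{G_1}(r_1)$, where for $q\chi>1$ we use $\Phi_{G_1}(1)\ge1/2$.

It remains to show $\Phi_{G_2}(1/\chi)\ge c$. If $G_2$ is one peer, Lemma~\ref{lem:phi}(iii) gives the bound $1/8$. Otherwise every member has $\theta_j^2<1/2$, and $S_{G_2}\le1$. Then $\chi\le e^8$ by~\eqref{eq:mgf}, and Lemma~\ref{lem:phi}(i) applies.
\end{Proof}

Line~1 charges the target's own errors to the peers and then adds a safety margin. The next lemma shows that both distortions together cost a constant factor. This needs care, since $\Phi$ can be determined by rare events.

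\begin{lemma}\label{lem:stable}
Let $q\le1/4$ and $|J|=k\ge2$. Suppose that for all $j\in J$
\begin{equation}\label{eq:train}
q_j\le\hat q_j\le\min\Big\{\tfrac12,\ \Big(\sqrt{q_j+q|\theta_j|}+2u\Big)^2\Big\},
\end{equation}
and that $u^2\le\min\{q,\ 1/(k\ln k),\ R_J/(1600k)\}$. Then $\hat\Eff_J\ge c\,\Eff_J$.
\end{lemma}

\begin{Proof}
We drop the subscript $J$ and put $b=\ln(1/q)$. Since $q_j+q|\theta_j|=(1-\tau|\theta_j|)/2$ and $u\le1/2$, inequality~\eqref{eq:train} gives $|\hat\theta_j|\ge|\theta_j|/2-10u$. We have $10u\sqrt k\le\sqrt R/4$. Apply the Euclidean triangle inequality on $J$, and on $J$ with any one element removed. This gives $\hat S\ge S/16$ and $\hat R\ge R/16$. It remains to prove $\hat\Phi(q)\ge c\,\Phi(q)$.

If $\hat S\ge2b$, then $\hat\Phi(q)\ge1/4$ by Lemma~\ref{lem:phi}(v). If two peers have $q_j\le\sqrt q$, then both have $\hat q_j\le12\sqrt q$. For this pair alone, $e^{\hat\ell}\ge1/(576q)$ with probability at least $1/4$, so $\hat\Phi(q)\ge c$ by monotonicity. We may therefore assume that $S\le32b$ and that $q_j>\sqrt q$ for all peers except possibly one, called peer~1.

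\emph{Replacing peer 1.} We have $\hat q_1\le9(q_1+q)$. By Lemma~\ref{lem:phi}(iii), $\hat\Phi_{\{1\}}(r)\ge\Phi_{\{1\}}(r)/40$ for all $r\ge q$. Write $\Phi(q)=\E\,\Phi_{\{1\}}(qe^{\ell'})$, where $\ell'=\ell_{J\setminus\{1\}}$. The integrand increases with $\ell'$, so by Lemma~\ref{lem:phi}(iv) the event $\ell'\ge0$ contributes at least half of the expectation. Replacing $q_1$ by $\hat q_1$ thus changes $\Phi(q)$ to a value $\Phi^\circ\ge\Phi(q)/80$.

\emph{Replacing the other peers.} For $j\ne1$ let $y_j=w_j-\hat w_j\ge0$. Since $u^2\le q\le q_j$, inequality~\eqref{eq:train} gives $\hat q_j-q_j\le q|\theta_j|+10u\sqrt{q_j}$. Hence
\[
y_j\le\frac{2(\hat q_j-q_j)}{q_j}\le2\sqrt q\,|\theta_j|+\frac{20u}{\sqrt{q_j}} .
\]
At most $4S$ peers have $q_j<1/4$, so $\sum_{j\ne1}1/q_j\le4k+4S/\sqrt q$. Moreover $u^2k\le2/b$: use $u^2\le q$ if $k\le q^{-1/2}$, and $u^2\le1/(k\ln k)$ otherwise. Therefore
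\[
\sum_{j\ne1}y_j^2\le C\,(qb+u^2k+\sqrt q\,b)\le C/b .
\]
Draw $\xi$ from the law in which only peer~1 has been replaced, and let $D=\sum_{j\ne1}y_j\xi_j$. By Cauchy--Schwarz, $\E D\le\sqrt{S\cdot C/b}\le C$. By Hoeffding's inequality there is an absolute constant $C_0>0$ with $\Pr[D>C_0]\le e^{-2b}\le q/4$.

Now replace the remaining peers. At a fixed outcome $\xi$, this subtracts $D$ from the log-likelihood ratio. The probability of $\xi_j$ is $e^{w_j\xi_j/2}/(2\cosh(w_j/2))$, and $0\le\hat w_j\le w_j$, so the probability of $\xi$ is multiplied by at least $e^{-D/2}$. Summing over the outcomes with $D\le C_0$ gives
\[
\hat\Phi(q)\ge e^{-3C_0/2}\,(\Phi^\circ-q/4).
\]
Since $\Phi^\circ\ge q/2$ by Lemma~\ref{lem:phi}(i), the right side is at least $c\,\Phi^\circ$.
\end{Proof}

\section{Complexity Analysis}\label{analysis}

We begin with the concentration bounds behind the intervals $I(Z)$.

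\begin{lemma}\label{lem:conc}
Take $m$ independent observations of $Z$.
(i) If $Z\in[0,1]$, then $|(\overline Z)^{1/2}-(\E Z)^{1/2}|\le u$ except with probability $2e^{-\Gamma}$.
(ii) If $Z\in[-1,1]$, then except with probability $4e^{-\Gamma}$, the interval $I(Z)$ contains $\E Z$ and has radius at most $2u\sqrt{\E Z^2}+5u^2$.
\end{lemma}

\begin{Proof}
The Chernoff--Hoeffding bound~\cite{BLM} says that $\overline Z$ deviates from $\mu=\E Z$ as far as $x$ with probability at most $e^{-m\,\mathrm{kl}(x,\mu)}$, where $\mathrm{kl}$ is binary relative entropy. Part (i) follows from $\mathrm{kl}(x,\mu)\ge(\sqrt x-\sqrt\mu)^2$. For (ii), Bernstein's inequality~\cite{BLM} gives $|\overline Z-\E Z|\le u\sqrt{2\E Z^2}+\frac43u^2$ except with probability $2e^{-\Gamma}$. Combine this with (i) for $Z^2$.
\end{Proof}

\subsection{Analysis of Algorithm \Alg{}}

Call an epoch \emph{good} for the target if two things hold: the conclusion of Lemma~\ref{lem:conc}(i) for every $d_j$ and $1-d_j$, and the conclusion of Lemma~\ref{lem:conc}(ii) for every interval. For the intervals, expectations are conditional on the first $m$ tasks of the epoch, which determine the scores.

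\begin{lemma}\label{lem:good}
Given any history, an epoch $h$ in which the target calls Estimation() fails to be good with probability at most $\delta/(2(h+1)^2)$. In a good epoch $q\in X$, the estimates are pessimistic, and~\eqref{eq:train} holds for all $j\in H$.
\end{lemma}

\begin{Proof}
There are at most $2(h+1)^2+n^2$ intervals. The failure probability is thus at most $4(n+2(h+1)^2+n^2)e^{-\Gamma}\le\delta/(2(h+1)^2)$.

In a good epoch $q$ satisfies condition~4(a) by Lemma~\ref{lem:id}. It satisfies~4(b) because $\E A_j=\tau\theta_j$ and $\E A_jA_{j'}=\theta_j\theta_{j'}$.

If $\hat\theta_j\ne0$ has sign $\sigma$, then $\Pr[\sigma A_j=-1]\le\hat q_j$, that is, $\sigma\tau\theta_j\ge|\hat\theta_j|$. So the estimates are pessimistic, and $q_j\le\hat q_j$. The less likely value of $A_j$ has probability $q_j+q|\theta_j|$, and its frequency is at least $\min\{d_j,1-d_j\}$. This gives the upper bound in~\eqref{eq:train}.
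\end{Proof}

\begin{theorem}\label{thm:upper}
Algorithm \Alg{} is valid under every oblivious crash schedule. Define $K$ as follows.
\begin{enumerate}\itemsep0pt
\item[(a)] If $q\le1/4$, take any set $J$ of $k\ge2$ surviving peers with $R_J>0$, and let
\[
K=\frac1{\eps^2q\,\Eff_J}+k\ln k+\frac{k}{R_J}.
\]
\item[(b)] If $q>1/4$ and two surviving peers have $|\theta_j|\ge\gamma>0$, let $K=1/(\eps^2\gamma^4)$.
\end{enumerate}
Unless it crashes first, the target obtains its estimate within $O\big(K\,(\ln(n/\delta)+\ln\ln K)\big)$ tasks. This holds both in expectation and with probability at least $1-\delta$, and the implied constant is absolute.
\end{theorem}

\begin{Proof}
By Lemma~\ref{lem:good}, all epochs are good with probability at least $1-\delta$. In that case $q\in X$ when line~5 adopts an estimate, so the estimate lies in $[q/(1+\eps),q]$. This proves validity.

Let $c_0$ be a small absolute constant. We claim that a good epoch with $u^2\le c_0/K$ has $|x-q|\le\eps q/3$ for all $x\in X$, so that line~5 succeeds.

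In case (a) the hypotheses of Lemma~\ref{lem:stable} hold, and $2^{-h}\le u^2\le q$. Take $r_1,r_2$ from Lemma~\ref{lem:split} and round each up to a power of two. The resulting pair is tried in line~3, and it satisfies $r_1,r_2\ge q$ and $r_1r_2\le4q$. Let $\Delta=\Delta_1\Delta_2$ be the product of the two gaps. Lemmas~\ref{lem:score}, \ref{lem:split}, \ref{lem:phi}(i) and~\ref{lem:stable} give
\[
\Delta\ge c\,\hat\Eff_H\ge c\,\hat\Eff_J\ge c\,\Eff_J .
\]
For nonnegative numbers $(y-y')^2\le y^2+y'^2$. Using this, the conditional independence of the groups, and Lemma~\ref{lem:score}, we obtain
\begin{align*}
\E U^2&\le\tfrac12\big(\E[f_1^2f_2^2]+\E f_1^2\,\E f_2^2\big)
\le\tfrac12\big(r_1r_2+16q+(r_1+4q)(r_2+4q)\big)\Delta\le60\,q\Delta,\\
\E V^2&\le\prod_{s=1,2}\big(\E_+f_s^2+\E_-f_s^2\big)\le25\,\Delta .
\end{align*}
By Lemma~\ref{lem:id}, each of $U$ and $V$ therefore has second moment at most a constant times its mean, just as the error indicator of a test task does. Since $u^2\le Cc_0\,\eps^2q\Delta$, every point of $I(U)$ or $I(V)$ is within relative error $C\sqrt{c_0}\,\eps$ of the corresponding mean. Condition~4(a) now forces $|x(1-x)-q(1-q)|\le C\sqrt{c_0}\,\eps q$. The left side equals $|x-q|(1-x-q)\ge|x-q|/4$, and the claim follows.

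In case (b) apply condition~4(b) to the two given peers. Each $z_s$ is within $10u$ of the corresponding mean. So $(1-2x)^2(1+y_3)=(\tau+y_1)(\tau+y_2)$ for some $|y_s|\le y:=10u/\gamma^2$. The left side is nonnegative, so the right side lies between $(\tau-y)_+^2$ and $(\tau+y)^2$. Hence $|1-2x-\tau|\le Cy\le C\sqrt{c_0}\,\eps$, and the claim follows because $q>1/4$.

The inequality $u^2\le c_0/K$ holds for all $h\ge h_0$, where $2^{h_0}=O(K(\ln(n/\delta)+\ln\ln K))$. This gives the bound with probability $1-\delta$. Epoch lengths double, and each epoch fails to be good with conditional probability at most $1/32$. The bound in expectation follows by summing a geometric series.
\end{Proof}

Consider the setting of~\cite{DKS}, with $\eps$ constant and all $p_j$ bounded away from $0$ and $1$. Suppose that three survivors have biases bounded away from $0$, and take $\delta=n^{-2}$. Then $K=O(1)$ for every target. With probability at least $1-1/n$, all estimates are accurate and all survivors halt in time $O(\log n)$ with work $O(n\log n)$, however many other processors crash. Each epoch uses $O(n^2)$ messages, which is more than in~\cite{DKS}.

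\subsection{Lower Bound and Optimality}

In this subsection there are no crashes. We first construct an instance that is hard to distinguish from the given one.

\begin{lemma}\label{lem:alt}
Let $q\le1/4$. There is an instance in which the target has error rate $q'=(1-2\eps)q$ and the law $M'$ of the agreement vector satisfies $\KL(M\|M')\le C\eps^2q\,\Eff$.
\end{lemma}

\begin{Proof}
We bound $\sum_a(M-M')^2/M'$, which is at least $\KL(M\|M')$. Let $\tau'=1-2q'$ and $\lambda=\tau/\tau'$, so that $1-8\eps q\le\lambda\le1$. Number the peers by decreasing $|\theta_j|$.

\emph{Case $R\ge1/2$.} Leave the peers unchanged. Then $M-M'=2\eps q(P_--P_+)$ and $M'\ge(P_++qP_-)/2$. In the sum of $(P_--P_+)^2/(P_++qP_-)$, a term with $P_+(a)>P_-(a)$ is at most the term at $-a$. By~\eqref{eq:phi},
\[
\sum_a\frac{(M-M')^2}{M'}\le16\eps^2q^2\sum_{P_->P_+}\frac{P_-^2}{P_++qP_-}\le16\eps^2q\,\Phi(q)\le64\eps^2q\,\Eff .
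\]

\emph{Case $R<1/2\le S$.} Replace $\theta_1$ by $\lambda\theta_1$ and leave the other peers unchanged. Let $Q_\pm$ be the marginals of $P_\pm$ on those other peers. For each value of $a_1$ we have $M=\alpha Q_++\beta Q_-$, where
\[
\beta=q(1-\theta_1a_1)/2,\qquad \alpha+\beta=(1+\tau\theta_1a_1)/2\ge(q+q_1)/2 .
\]
The new instance has the same $\alpha+\beta$, and its $\beta$ differs by at most $3\eps q$. Thus $|M-M'|\le3\eps q|Q_+-Q_-|$ and $M'\ge\frac12(q+q_1)\min\{Q_+,Q_-\}$. By symmetry and~\eqref{eq:mgf},
\[
\sum\frac{(Q_+-Q_-)^2}{\min\{Q_+,Q_-\}}\le2\Big(\sum\frac{Q_-^2}{Q_+}-1\Big)\le2(e^{8R}-1)\le CR .
\]
The divergence is therefore at most $C\eps^2q^2R/(q+q_1)$. This suffices, since $\Phi(q)\ge q/(4(q+q_1))$ by Lemma~\ref{lem:phi}.

\emph{Case $S<1/2$.} Replace every peer's bias $\theta_j$ by $\lambda\theta_j$. We use densities and norms with respect to the uniform distribution. For a set $W$ of peers let $\theta_W=\prod_{j\in W}\theta_j$. The Fourier coefficient of the density of $M$ at $W$ is $\theta_W$ for even $|W|$ and $\tau\theta_W$ for odd $|W|$. Passing to $M'$ multiplies it by $\lambda^{|W|}$ or $\lambda^{|W|-1}$, respectively. So the difference $g$ of the two densities has coefficients $g_W=0$ for $|W|\le1$, and $|g_W|\le8\eps q|W||\theta_W|$ otherwise.

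Bonami's inequality~\cite{OD} states that $\|g\|_4^2\le\sum_W3^{|W|}g_W^2$. Hence
\[
\|g\|_4^2\le64\eps^2q^2\sum_{|W|\ge2}12^{|W|}\theta_W^2
\le C\eps^2q^2e^{12S}\sum_{j<j'}\theta_j^2\theta_{j'}^2\le C\eps^2q^2SR .
\]
The density of $M'$ is at least $\frac34\rho$, where $\rho(a)=\prod_j(1+\lambda\theta_ja_j)$. Also $\|1/\rho\|_2^2\le\prod_j(1+\theta_j^2)/(1-\theta_j^2)^2\le C$. By Cauchy--Schwarz the divergence is at most $\frac43\|g\|_4^2\|1/\rho\|_2\le C\eps^2q^2SR$. This suffices, since $\Phi(q)\ge q/2$.
\end{Proof}

\begin{theorem}\label{thm:lower}
Let the results be independent and uniform. For all $n$ and all reliabilities with $q\le1/4$, every valid estimator, centralized or not, satisfies
\[
\E N\ \ge\ c\,\frac{\ln(1/\delta)}{\eps^2q\,\Eff}.
\]
If $\Eff=0$, then $\E N=\infty$.
\end{theorem}

\begin{Proof}
When the estimator first uses a task, give it the answers of all processors to that task. The target's answer is uniform and independent of the agreement vector. So the estimator sees independent samples from $M$, together with independent coins, and $N$ is a stopping time.

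Assume $\E N<\infty$, and consider the event that the estimator outputs a value in $[(1-\eps)q,(1+\eps)q]$. This event has probability at least $1-\delta$. In the instance of Lemma~\ref{lem:alt} it has probability at most $\delta$, because $(1+\eps)q'<(1-\eps)q$. Wald's identity and the data-processing inequality (see~\cite[Lemma~1]{KCG}) give
\[
\E N\cdot\KL(M\|M')\ge\mathrm{kl}(1-\delta,\delta)\ge\tfrac13\ln(1/\delta).
\]
Now apply Lemma~\ref{lem:alt}.
\end{Proof}

\begin{theorem}\label{thm:match}
Let $q\le1/4$, $\Eff>0$, and $\delta\le\min\{1/n,\ 1/\ln(1/(\eps^2q\Eff))\}$. Then \Alg{} uses $O(N^*)$ tasks in expectation, which is optimal on that instance, in each of the following cases.
\begin{enumerate}\itemsep0pt
\item[(a)] $n\ln n\le1/(\eps^2q)$. The constant is absolute.
\item[(b)] Every peer has $\theta_j=0$ or $|\theta_j|\ge\gamma$. The constant depends only on $\gamma$.
\end{enumerate}
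\end{theorem}

\begin{Proof}
In Theorem~\ref{thm:upper}(a), the start-up term $k\ln k+k/R_J$ is at most $3k\ln k/\Eff_J$. In case (a) let $J$ be the set of all peers. Then $K\le4/(\eps^2q\Eff)$.

In case (b) let $k_0=\lceil2\ln(1/q)/\gamma^2\rceil$. If at most $k_0$ peers have nonzero bias, let $J$ consist of them, so that $\Eff_J=\Eff$. Otherwise let $J$ consist of $k_0$ of them. Then $R_J\ge1$, and $\Eff_J\ge1/4\ge\Eff/4$ by Lemma~\ref{lem:phi}(v). Either way $k\ln k=O_\gamma(1/q)$, so $K=O_\gamma(1/(\eps^2q\Eff))$.

In both cases the assumption on $\delta$ gives $\ln(n/\delta)+\ln\ln K=O(\ln(1/\delta))$. Optimality is Theorem~\ref{thm:lower}.
\end{Proof}

The remaining instances are those whose information is spread over very many, very weak peers. On such instances $N^*$ alone cannot be the answer.

\begin{observation}\label{obs:start}
Let $q=1/4$ and $\eps=1/8$, let $\delta\le1/8$, and let there be $k\ge2$ peers with $|\theta_j|=k^{-1/2}$. Then $N^*=O(\ln(1/\delta))$. Yet with uniform results, every valid estimator has $\E N=\Omega(\sqrt k)$ for some choice of the signs of the $\theta_j$.
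\end{observation}

\begin{Proof}
The bound on $N^*$ follows from $S=1$, $R\ge1/2$ and Lemma~\ref{lem:phi}(i). For the lower bound we use the standard second-moment argument. Choose the signs uniformly, and consider the joint law of $t\le\sqrt k$ agreement vectors, for any fixed error rate of the target.

For two bias vectors $\theta,\theta'$, the inner product of their one-task densities is a convex combination of the two products $\prod_j(1\pm\theta_j\theta'_j)$. It is thus at most $e^{|\langle\theta,\theta'\rangle|}$. So the $\chi^2$-divergence of the joint law from the uniform law is at most $\E e^{t|\langle\theta,\theta'\rangle|}-1$. This is $O(t/\sqrt k)$, because $\langle\theta,\theta'\rangle$ is an average of $k$ independent signs.

For $t\le c\sqrt k$, the joint laws for error rates $1/4$ and $1/8$ are therefore within total variation distance $1/4$. At error rate $1/4$, a valid estimator then outputs an accurate value within $t$ tasks with probability at most $\delta+1/4$. It outputs an inaccurate value with probability at most $\delta$. Hence $\Pr[N>t]\ge1/2$.
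\end{Proof}

\subsection{When Peers Are as Good as Test Tasks}

By Theorem~\ref{thm:lower}, peers can match test tasks up to a constant only if $\Eff=\Omega(1)$. Under the conditions of Theorem~\ref{thm:match} this is also sufficient. We now compare this requirement with the accuracy of the peers themselves. Let
\[
\eta=\tfrac12\sum_a\min\{P_+(a),P_-(a)\}
\]
be the error probability of their best joint verdict on a uniformly random result, when their biases are known.

\begin{theorem}\label{thm:fourth}
Let $q\to0$.
\begin{enumerate}\itemsep0pt
\item[(i)] Fix $\theta\in(0,1)$, and put $d=\theta\ln\frac{1+\theta}{1-\theta}$ and $k^*=\lceil\ln(1/q)/d\rceil$. Consider $k$ peers of bias $\theta$. If $k\ge k^*$, then $\Eff\ge1/4-o(1)$. If $k\le(1-\zeta)\ln(1/q)/d$ for a fixed $\zeta\in(0,1)$, then $\Eff\le q^{\kappa}$ for some $\kappa=\kappa(\theta,\zeta)>0$.
\item[(ii)] For $k=k^*$ we have $\eta=q^{\beta(\theta)+o(1)}$, where $\beta(\theta)=-\ln(1-\theta^2)/(2d)$. As $\theta\to0$, $\beta(\theta)\to1/4$.
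\item[(iii)] For arbitrary peers and any fixed $\nu>0$, if $\Eff\ge\nu$ then $\eta\le q^{1/4}\exp\big(O_\nu(\sqrt{\ln(1/q)})\big)$.
\end{enumerate}
\end{theorem}

\begin{Proof}
Put $b=\ln(1/q)$.

(i) For $k=k^*$ we have $\E\ell=kd\ge b$. The central limit theorem gives $\Pr[\ell\ge b]\ge1/2-o(1)$, so $\Phi(q)\ge1/4-o(1)$. Also $R\to\infty$. Larger $k$ are covered by monotonicity. For the second claim, $\ln\E e^{sw_1\xi_1}=sd+O(s^2)$ as $s\to0$. Fix $s\in(0,1)$ for which this is at most $(1+\zeta)sd$. Since $y/(1+y)\le y^s$ for $y\ge0$,
\[
\Eff\le\Phi(q)\le q^s\,\E e^{s\ell}\le q^se^{(1-\zeta^2)sb}=q^{s\zeta^2}.
\]

(ii) The best verdict is the majority vote. By Cram\'er's theorem its error probability is $(1-\theta^2)^{k/2}e^{o(k)}$. As $\theta\to0$ we have $d\sim2\theta^2$ and $-\ln(1-\theta^2)\sim\theta^2$.

(iii) Let $B=-\frac12\sum_j\ln(1-\theta_j^2)$. Then $\eta\le\sum_a\sqrt{P_+P_-}=e^{-B}$. Comparing power series gives
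\[
|\theta_j|w_j=2\sum_{s\ge1}\frac{\theta_j^{2s}}{2s-1}\le2\sum_{s\ge1}\frac{\theta_j^{2s}}{s}=-2\ln(1-\theta_j^2),
\qquad (1-\theta_j^2)\,w_j\le2|\theta_j| .
\]
So $\E\ell\le4B$ and $\mathrm{Var}\,\ell=\sum_j(1-\theta_j^2)w_j^2\le8B$. Since $\nu\le\Phi(q)\le\Pr[qe^\ell\ge\nu/2]+\nu/2$, we have $\ell\ge b-\ln(2/\nu)$ with probability at least $\nu/2$. Chebyshev's inequality then gives
\[
b-\ln(2/\nu)\le4B+4\sqrt{B/\nu}.
\]
Either $B\ge b/4$, or the last term is at most $2\sqrt{b/\nu}$. In both cases $B\ge b/4-O_\nu(\sqrt b)$.
\end{Proof}

Theorem~\ref{thm:match}(b) applies to the peers in part~(i), so \Alg{} attains the threshold without knowing $\theta$ or $q$. For weak peers, $k^*$ is about a quarter of the number whose majority vote would be as accurate as the target. The polynomial loss below the threshold also holds for running time under any assignment of tasks to processors. Indeed, $T$ steps use at most $nT$ tasks, and here $n=O(\log(1/q))$.

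\section{Conclusion}\label{conclusion}

We gave a stopping rule that approximates a worker's error rate to any relative accuracy without test tasks, in the model of binary results and independent errors. For error rates up to $1/4$ we proved a lower bound on the number of tasks for every instance, and the rule meets it under the conditions of Theorem~\ref{thm:match}. Peers that are jointly far less accurate than a worker can still measure it as efficiently as the truth can, and the limiting exponent is $1/4$.

Several questions remain open. We do not know the exact start-up cost for many weak peers. In the setting of Observation~\ref{obs:start} it lies between $\sqrt k$ and $k$, up to logarithmic factors. We have no instance-wise optimal bound for targets that are close to guessing. Our optimality results count tasks, and schedules in which processors work on different tasks at once might save time. Finally, it would be useful to know how much dependence among the errors the fourth-root law can withstand.

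\begin{thebibliography}{99}\itemsep0pt
\bibitem{BC} T. Bonald and R. Combes. A minimax optimal algorithm for crowdsourcing. In \emph{NIPS}, 2017. arXiv:1606.00226.
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CJL} T. T. Cai, J. Jin, and M. G. Low. Estimation and confidence sets for sparse normal mixtures. \emph{Annals of Statistics}, 35, 2007.
\bibitem{DKLR} P. Dagum, R. Karp, M. Luby, and S. Ross. An optimal algorithm for Monte Carlo estimation. \emph{SIAM Journal on Computing}, 29, 2000.
\bibitem{DKRS} S. Davtyan, K. M. Konwar, A. Russell, and A. A. Shvartsman. Technical report: Dealing with undependable workers in decentralized network supercomputing. arXiv:1407.0442, 2014.
\bibitem{DKS} S. Davtyan, K. M. Konwar, and A. A. Shvartsman. Technical report: Estimating reliability of workers for cooperative distributed computing. arXiv:1407.0696, 2014.
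\bibitem{DS} A. P. Dawid and A. M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. \emph{Applied Statistics}, 28, 1979.
\bibitem{GLZ} C. Gao, Y. Lu, and D. Zhou. Exact exponent in optimal rates for crowdsourcing. In \emph{ICML}, 2016. arXiv:1605.07696.
\bibitem{HW} S. L. Hui and S. D. Walter. Estimating the error rates of diagnostic tests. \emph{Biometrics}, 36, 1980.
\bibitem{JNK} A. Jaffe, B. Nadler, and Y. Kluger. Estimating the accuracies of multiple classifiers without labeled data. In \emph{AISTATS}, 2015.
\bibitem{JGP} M. Joglekar, H. Garcia-Molina, and A. Parameswaran. Evaluating the crowd with confidence. In \emph{KDD}, 2013. arXiv:1411.6562.
\bibitem{KOS} D. R. Karger, S. Oh, and D. Shah. Budget-optimal task allocation for reliable crowdsourcing systems. \emph{Operations Research}, 62, 2014. arXiv:1110.3564.
\bibitem{KCG} E. Kaufmann, O. Capp\'e, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. \emph{Journal of Machine Learning Research}, 17, 2016.
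\bibitem{LV} J. C. H. Lee and P. Valiant. Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. In \emph{SODA}, 2021. arXiv:1904.09228.
\bibitem{MSA} V. Mnih, C. Szepesv\'ari, and J.-Y. Audibert. Empirical Bernstein stopping. In \emph{ICML}, 2008.
\bibitem{OD} R. O'Donnell. \emph{Analysis of Boolean Functions}, Chapter 9. Cambridge University Press, 2014.
\bibitem{PSNK} F. Parisi, F. Strino, B. Nadler, and Y. Kluger. Ranking and combining multiple predictors without labeled data. \emph{PNAS}, 111, 2014.
\bibitem{ZCZJ} Y. Zhang, X. Chen, D. Zhou, and M. I. Jordan. Spectral methods meet EM: A provably optimal algorithm for crowdsourcing. \emph{Journal of Machine Learning Research}, 17, 2016.
\end{thebibliography}

\end{document}
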